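# COSI under Strong Mixing: Confidence Sets and Nonlinear Spectral Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

The COSI framework builds a confidence ball in a normed space from batch estimates whose one-dimensional projections are nearly median unbiased. For dependent data it relies on β-mixing, a condition that deteriorates with the dimension. We determine what happens under strong mixing in every separable normed space $V$.

Let $a$ be the strong mixing coefficient of the batches, and let $\Gamma_V(a)$ be the Poincaré constant of $V$ for reversible Markov chains with second absolute eigenvalue at most $a$. Inflating the radius by $100\,\Gamma_V(a)$ restores coverage, up to an error that vanishes with $a$ for a fixed number of batches. This order of inflation is necessary for that ball. In Hilbert spaces any fixed factor above one suffices as $a\to0$.

We also prove a dichotomy for all procedures. Over stationary, symmetric, strongly mixing errors, an honest confidence set with diameter of the order of the estimation error exists if and only if $\Gamma_V$ is finite. Such sets exist in $L_q$ for $1\le q<\infty$. They do not exist in $C[0,1]$, however small $a$ is.

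## 1 Introduction

Confidence sets built from batch estimates rest on one principle: estimates computed from unrelated parts of the data are unlikely to be close to each other and far from the target. Kuchibhotla, Balakrishnan and Wasserman (2026), cited below as KBW, turn this principle into confidence balls that are valid in any norm and any dimension. Their COSI framework extends the HulC (Kuchibhotla et al., 2024) and requires only that projections of the estimator be nearly median unbiased. We ask how unrelated the batches must be.

For two σ-fields, write
$$
\operatorname{mix}(\mathcal F,\mathcal G):=\sup_{A\in\mathcal F,\,A'\in\mathcal G}|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|.
$$
The *strong mixing* coefficient $\alpha_X(k)$ of $X_1,\dots,X_n$ is the largest value of this quantity for $\mathcal F=\sigma(X_i:i\le t)$ and $\mathcal G=\sigma(X_i:i\ge t+k)$. The *β-mixing* coefficient $\beta_X(k)$ uses instead the total variation distance between the joint law and the product of its marginals.

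The distinction matters in high dimensions. For $d$ independent Gaussian AR(1) coordinates with coefficient $1/2$, we have $\alpha_X(k)\le2^{-k}$ for every $d$. Yet $\beta_X(k)\to1$ as $d\to\infty$ for each fixed $k<n$; see Han and Wu (2019) on this phenomenon. A guarantee under β-mixing therefore restricts the dimension even when the dimension does not appear in it.

**Review of Inference under Mixing.**

- **Coupling.** KBW (Section 6) treat β-mixing data by coupling the batches with independent copies. Under strong mixing they treat the real-valued HulC, using Bradley (1983), and they name extensions beyond β-mixing as an open direction. In infinite dimensions, strong mixing does not provide such a coupling (Dehling, 1983).
- **Gaussian approximation.** Chang, Chen and Wu (2024) prove high-dimensional central limit theorems under strong mixing, for rectangles and related convex sets. They assume sub-exponential tails, stretched-exponential mixing rates and a bound on the growth of $\log d$.
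- **Nonlinear spectral gaps.** Poincaré inequalities for maps from a graph into a normed space are a central tool of metric geometry (Linial, London and Rabinovich, 1995; Matoušek, 1997; Pisier, 2010; Mendel and Naor, 2014; Naor, 2017). Closest to our argument is Andoni et al. (2018), who use them to show that a graph whose edges are *all* short has a dense ball or a sparse cut.

**Main Contributions and Reading Guide.** Below, $a$ is the strong mixing coefficient of the batch estimates, and the number of batches is fixed.

1. Section 2 shows that in every separable normed space, the inflation needed by the COSI ball has the order of the Poincaré constant $\Gamma_V(a)$. Asymptotic validity requires only that $a$ and the median bias tend to zero. It requires no moments, stationarity, mixing rate or limit law.
2. Section 3 considers arbitrary confidence sets. If $\Gamma_V$ is infinite, no set that is honest over stationary, symmetric, strongly mixing errors has diameter of the order of the estimation error. For $\ell_q$, Schatten and operator norms with $q\ge2$, our lower bound for all procedures matches the inflated ball up to constants.
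3. Section 4 evaluates $\Gamma_V$ and applies the results to means, Gram matrices and confidence bands.

All proofs are in the supplement. Logarithms are natural unless a base is shown, and $c,C$ denote absolute constants.

## 2 Inflated COSI: Intuition and Description

Let $V\neq\{0\}$ be a separable real normed space. Let $\mathcal L$ be a set of linear functionals with $\|x\|=\sup_{\ell\in\mathcal L}\ell(x)$. For a supremum norm, the signed coordinates suffice.

Let $\widehat\theta_0,\dots,\widehat\theta_B$ be estimators of $\theta\in V$, with errors $W_j:=\widehat\theta_j-\theta$. Their median bias is
$$
\Delta:=\sup_{\ell\in\mathcal L}\frac1B\sum_{j=1}^B\Big(\mathbb P(\ell(W_j)>0)-\frac12\Big)_+ .
$$
Our only assumption on dependence is the following.

**(M)** For some $a\in(0,1/2]$ and all $1\le j\le B$, we have $\operatorname{mix}\big(\sigma(W_0,\dots,W_{j-1}),\,\sigma(W_j,\dots,W_B)\big)\le a$.

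If the estimators are computed on consecutive batches separated by gaps of length $k$, then (M) holds whenever $\alpha_X(k)\le a$. This is true for any estimation procedure.

> **Algorithm 1 (Inflated COSI ball).**
> *Input:* estimators $\widehat\theta_0,\dots,\widehat\theta_B$, level $\alpha$, inflation factor $\kappa\ge1$.
> 1. Choose $c^*\in\{0,\dots,B\}$, possibly at random and independently of the data, with $\mathbb P(\mathrm{Binom}(B,1/2)>c^*)\le\alpha$.
> 2. Order the distances $\|\widehat\theta_0-\widehat\theta_j\|$, $1\le j\le B$, as $R_{(1)}\le\dots\le R_{(B)}$. Set $R_{(B+1)}=\infty$.
> 3. Return $\widehat{\mathrm{CI}}(\kappa):=\{x\in V:\|x-\widehat\theta_0\|\le\kappa R_{(c^*+1)}\}$.

With $\kappa=1$ this is the COSI-$\mathfrak m{++}$ ball of KBW (Theorem 5.1). For independent batches its miscoverage is at most $\alpha e^{2B\Delta}$. Two examples show what changes under (M).

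**Example 2.1 (Hunt-and-test fails).** Take batch means of the AR(1) data above, with the Euclidean norm and $B\ge\log_2(2/\alpha)$. Fix $n$ and let $d\to\infty$. Each $\langle W_0,W_j\rangle/d$ converges to a positive constant. The hunt-and-test set of KBW (Section 5.2) excludes $\theta$ when all these inner products are positive, so its coverage tends to zero.

**Example 2.2 (A fixed inflation fails).** Let $Z,Z'$ be independent stationary walks on a bounded-degree expander with $d$ vertices, observed once every $t\asymp\log(1/a)$ steps. Let $f(v)\in\mathbb R^d$ list the graph distances from $v$, and set $W_j=f(Z_j)-f(Z_j')$. These errors are symmetric and satisfy (M). In the supremum norm, consecutive errors differ by at most $2t$, while $\|W_0\|$ is typically of order $\log d$.

We shall see that examples of the second kind are the only obstruction to a bounded inflation. An *$a$-chain* is a stationary reversible Markov chain on a finite set whose transition operator has $L_2$ norm at most $a$ on mean-zero functions.

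**Definition 2.1.** For a metric space $(\mathcal X,\mathrm d)$ and $a\in(0,1)$, let $\Gamma_{\mathcal X}(a)$ be the least $\Gamma\in[1,\infty]$ such that
$$
\mathbb E\,\mathrm d(f(Z_0),f(Z_0'))^2\le\Gamma^2\,\mathbb E\,\mathrm d(f(Z_0),f(Z_1))^2
$$
for every $a$-chain $Z$ and every map $f$ into $\mathcal X$. Here $Z'$ is an independent copy of $Z$.

Running a chain $k$ steps at a time gives
$$
\Gamma_{\mathcal X}(a)\le\Gamma_{\mathcal X}(b)\le k\,\Gamma_{\mathcal X}(a)\qquad\text{if } b^k\le a\le b. \tag{1}
$$
In particular, finiteness of $\Gamma_{\mathcal X}(a)$ does not depend on $a$.

### 2.1 Validity of Inflated COSI

**Theorem 2.2 (The necessary and sufficient inflation).** *Let $a\in(0,1/2]$.*

*(a) If (M) holds and $\kappa\ge100\,\Gamma_V(1/2)$, then*
$$
\mathbb P\big(\theta\notin\widehat{\mathrm{CI}}(\kappa)\big)\le\alpha e^{2B\Delta}+7Ba^{1/16}.
$$

*(b) If (M) holds and $\kappa\ge100\,\Gamma_V(a)$, then*
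$$
\mathbb P\big(\theta\notin\widehat{\mathrm{CI}}(\kappa)\big)\le\alpha e^{2B\Delta}+CB\,(\log(1/a))^{-1/3}.
$$

*(c) Suppose $c^*<B$ and $0<\gamma<\Gamma_V(a)$. There is a stationary symmetric error sequence satisfying (M), hence with $\Delta=0$, such that for every $\kappa\ge1$,*
$$
\mathbb P\big(\theta\in\widehat{\mathrm{CI}}(\kappa)\big)\le80B^2\kappa^2/\gamma^2 .
$$

Section S.3 contains the proof. Part (a) requires no knowledge of the dependence. Part (b) permits a smaller ball when an upper bound on the mixing coefficient is known. By part (c), an inflation of smaller order than $\Gamma_V(a)/B$ can give coverage close to zero.

The main step is a result about arbitrary metric spaces.

**Theorem 2.3.** *Let $U,U'$ be finitely valued random elements of a metric space $\mathcal X$, with $\operatorname{mix}(\sigma(U),\sigma(U'))\le a$ for some $a\in(0,1/2]$. Fix $\varepsilon,r\in(0,\infty)$. Call $x$ light if $\mathbb P(\mathrm d(U,x)\le r)<\sqrt a$. Then $\mathbb P(\mathrm d(U,U')\le\varepsilon,\ U\text{ is light})$ is at most*

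*(a) $6a^{1/16}$, if $r\ge9\,\Gamma_{\mathcal X}(1/2)\,\varepsilon$;*

*(b) $C(\log(1/a))^{-1/3}$, if $r\ge9\,\Gamma_{\mathcal X}(a)\,\varepsilon$.*

The Poincaré inequality cannot be applied to $(U,U')$ directly. Strong mixing is not a spectral condition, and the pair may be close only with small probability. Moreover, the graph of close pairs can have many eigenvalues much larger than $a$. The proof in Section S.2 bounds the number of these eigenvalues and removes them by reweighting the edges.

### 2.2 Spaces Close to a Hilbert Space

**Theorem 2.4.** *Suppose (M) holds and $V$ has an inner product norm $|\cdot|$ with $\|x\|\le|x|\le L\|x\|$. Let $\kappa>1$ and $\tau:=(\kappa-1)/(2\kappa+2)$. Then*
$$
\mathbb P\big(\theta\notin\widehat{\mathrm{CI}}(\kappa)\big)\le\alpha e^{2B\Delta}+11B\exp\Big(-\frac{\tau^2\log(1/a)}{16\log(1+L)}\Big).
$$

This is proved in Section S.4. As $a\to0$, any fixed $\kappa>1$ works in Hilbert spaces of any dimension, including the setting of Example 2.1. By John's theorem, every $d$-dimensional norm has $L\le\sqrt d$. The same conclusion therefore holds for all such norms when $\log d=o(\log(1/a))$.

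## 3 Necessity for Arbitrary Confidence Sets

Theorem 2.2(c) concerns one family of balls. Another procedure might recognize the dependence from the data and correct for it. We now show that this is impossible when $\Gamma_V$ is infinite.

Let $\mathcal M(a)$ consist of the laws of $(\theta+W_j)_{j=0}^B$, where $\theta\in V$ and $W=(W_t)_{t\in\mathbb Z}$ satisfies the following conditions:

- $W$ is stationary and has the same law as $-W$;
- $\mathbb E\|W_0\|^2<\infty$;
- $\operatorname{mix}(\sigma(W_t:t\le0),\sigma(W_t:t\ge1))\le a$.

Fix $\alpha\in(0,1/4]$. Let $\mathsf R_V(B,a)$ be the infimum of those $R$ for which some confidence set $\widehat C$ satisfies, throughout $\mathcal M(a)$,
$$
\mathbb P(\theta\notin\widehat C)\le\alpha\qquad\text{and}\qquad\mathbb P\Big(\operatorname{diam}\widehat C\le R\,(\mathbb E\|W_0\|^2)^{1/2}\Big)\ge\frac34. \tag{2}
$$
The set may be randomized and may depend on $a$. We assume only that the events considered are measurable. The first requirement in (2) is honesty and the second is rate adaptivity.

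**Theorem 3.1.** *Let $B\ge1$, $a\in(0,1/2]$ and $h:=\lceil\log_2(B+1)\rceil$. There are constants $a_0(B,\alpha)>0$ and $c_B>0$, not depending on $V$, such that the following hold.*

*(a) If $B\ge\log_2(2/\alpha)$ and $a\le a_0(B,\alpha)$, then $\mathsf R_V(B,a)\le800\sqrt B\,\Gamma_V(a)$.*

*(b) In all cases, $\mathsf R_V(B,a)\ge c_B\,a^{2h}\,\Gamma_V(a)-8$.*

*(c) If $V$ contains $\ell_q^d$ isometrically, with $2\le q\le\infty$, then*
$$
\mathsf R_V(B,a)\ge c_B\,\frac{\min\{q,\log d\}}{\log(1/a)}-8 .
$$

The proof, in Section S.6, hides the increments of an expander walk in a shot noise that is itself strongly mixing. Parts (a) and (b), together with (1), give a dichotomy.

**Corollary 3.2.** *For a separable normed space $V$, the following are equivalent.*

1. *$\Gamma_V(1/2)<\infty$.*
2. *$\mathsf R_V(B,a)<\infty$ for some $B\ge1$ and some $a\in(0,1/2]$.*
3. *$\mathsf R_V(B,a)<\infty$ for every $B\ge\log_2(2/\alpha)$ and all sufficiently small $a$.*

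Since $B$ is arbitrary, the $\widehat\theta_j$ may be the raw observations of a location model. When $\Gamma_V$ is infinite, the impossibility therefore holds at every sample size, even for procedures that use all the data.

## 4 Illustrations

The following estimates use standard arguments from the literature on nonlinear spectral gaps. Because we need their dependence on $a$, Section S.5 gives the proofs.

**Proposition 4.1.** *Let $a\in(0,1/2]$.*

*(i) If $V$ is a Hilbert space, or $L_q$ with $1\le q\le2$, then $\Gamma_V(a)\le3$.*

*(ii) If $\dim V\le d$, then $\Gamma_V(a)\le4\lceil\log(2\sqrt d)/\log(1/a)\rceil$.*

*(iii) If $V$ is $L_q$ or the Schatten class $S_q$, with $2\le q<\infty$, then $\Gamma_V(a)\le4\lceil q/\log_2(1/a)\rceil$.*

*(iv) If $V$ contains $\ell_q^d$ isometrically, with $2\le q\le\infty$, then $\Gamma_V(a)\ge c\min\{q,\log d\}/\log(1/a)$.*

| Space | Order of $\Gamma_V(a)$ |
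|---|---|
| Hilbert spaces; $L_q$ with $1\le q\le2$ | $1$ |
| $\ell_q^d$, or $d\times d$ matrices with the $S_q$ norm, $2\le q\le\infty$ | $1+\min\{q,\log d\}/\log(1/a)$ |
| $c_0$; $C[0,1]$; compact operators on $\ell_2$ | $\infty$ |

**Application 1: Inference for a Mean.** Let $X_1,\dots,X_n\in V$ have a common mean. Fix $B$, and use batches and gaps of length $k_n=\lfloor n/(2B+2)\rfloor$. Suppose $\alpha_X(k_n)\le a_n\to0$. Suppose also that the standardized batch means of $\ell(X_i)$ are asymptotically normal, uniformly in $\ell\in\mathcal L$, so that $\Delta\to0$. Algorithm 1 is then asymptotically valid with

- any fixed $\kappa>1$, in a Hilbert space;
- $\kappa=400$, in $L_q$ for any fixed $1\le q<\infty$;
- $\kappa=400\lceil\log(2\sqrt d)/\log(1/a_n)\rceil$, for any norm on $\mathbb R^d$, with no restriction on $d=d_n$.

**Application 2: Inference for a Gram Matrix.** Apply Application 1 to $X_iX_i^\top$, with the operator norm and $\mathcal L=\{M\mapsto\pm v^\top Mv:\|v\|_2=1\}$. This space has dimension at most $d^2$. Under geometric strong mixing, uniformly in $d$, any fixed $\kappa>1$ is asymptotically valid when $\log d=o(n)$. By comparison, discretizing $v$ and applying Bradley's coupling gives a bound that is useful only for $d=O(n)$. Under polynomial mixing, an inflation of order $1+\log d/\log n$ suffices.

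**Application 3: Confidence Bands.** Under β-mixing, COSI gives rate-adaptive confidence bands in $C[0,1]$. By Corollary 3.2, no procedure satisfies (2) in that space under strong mixing. Replacing the supremum norm by an $L_q$ norm with $q<\infty$ makes (2) attainable for small $a$.

## 5 Conclusions

Under β-mixing, the geometry of the parameter space has no effect on the validity of COSI. Under strong mixing, the constant $\Gamma_V(a)$ determines the order of inflation that the COSI ball needs. Its finiteness determines whether any honest, rate-adaptive confidence set exists.

Several quantitative questions remain. The constant 100 is not optimized, and the remainders in Theorem 2.2 are additive and decay slowly. For general $V$, the lower bound over all procedures loses a power of $a$, although Theorem 3.1(c) removes this loss for the second row of the table. We have also not treated the smaller COSI-$\mathfrak m{+}$ ball, which has a better dependence on $\alpha$.

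---

# Supplement

## S.1 Auxiliary Results

We use three published facts.

**(F1) Grothendieck's theorem** (Pisier, 2012, Section 2). Let $M$ be a real bilinear form on functions on two finite sets, with $|M(f,g)|\le\|f\|_\infty\|g\|_\infty$. There are probability measures $p,p'$ with $|M(f,g)|\le2\|f\|_{L_2(p)}\|g\|_{L_2(p')}$.

If $\operatorname{mix}(\mathcal F,\mathcal G)\le a$, then $|\operatorname{Cov}(f,g)|\le4a\|f\|_\infty\|g\|_\infty$ for $\mathcal F$-measurable $f$ and $\mathcal G$-measurable $g$. The bound is $a$ if both take values in $[0,1]$. Now let $F,G$ be bounded, measurable for $\mathcal F,\mathcal G$ respectively, and valued in a separable Hilbert space. Approximating by simple functions and summing (F1) over coordinates gives
$$
|\mathbb E\langle F,G\rangle-\langle\mathbb EF,\mathbb EG\rangle|\le8a\|F\|_\infty\|G\|_\infty. \tag{E.1}
$$
An inequality of this form is due to Dehling and Philipp (1982).

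**(F2) Maximal correlation** (Bradley, 2005, Section 1 and Theorem 5.1). The maximal correlation $\rho(\mathcal F,\mathcal G)$ dominates $\operatorname{mix}(\mathcal F,\mathcal G)$. If $\mathcal F_1\vee\mathcal G_1$ is independent of $\mathcal F_2\vee\mathcal G_2$, then $\rho(\mathcal F_1\vee\mathcal F_2,\mathcal G_1\vee\mathcal G_2)=\max_i\rho(\mathcal F_i,\mathcal G_i)$.

**(F3) Poisson covariances** (Last and Penrose, 2011, Theorem 1.1). Let $N=(N_b)$ be countably many independent Poisson variables with means $w_b$. Let $\partial_bF$ be the change in $F(N)$ when $N_b$ is increased by one. For square-integrable $F,G$,
$$
\operatorname{Cov}(F,G)=\sum_{k\ge1}\frac1{k!}\sum_{b_1,\dots,b_k}w_{b_1}\cdots w_{b_k}\,\mathbb E[\partial_{b_1}\cdots\partial_{b_k}F]\;\mathbb E[\partial_{b_1}\cdots\partial_{b_k}G].
$$

For $t\in[0,1]^B$, let $\Phi(t)$ be the probability that a sum of independent Bernoulli$(t_j)$ variables exceeds $c^*$. In each coordinate, $\Phi$ is affine and nonnegative, with slope in $[0,1]$. Moving one coordinate from $1/2$ to $t_j$ therefore multiplies $\Phi$ by at most $\max\{1,2t_j\}$. This gives the bound used by KBW:
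$$
\Phi(t)\le\alpha\exp\Big(2\sum_j(t_j-1/2)_+\Big). \tag{E.2}
$$

**Lemma S.1.** *Let $Z,Z'$ be independent copies of an $a$-chain, with $a\le1/2$. Let $f$ be a map into $V$ with $\mathbb E\|f(Z_0)-f(Z_1)\|^2\le1$, and set $Y_t:=f(Z_t)-f(Z'_t)$ for $t\in\mathbb Z$.*

*Then $Y$ is stationary and symmetric, and its past and future have maximal correlation at most $a$. Moreover, $\mathbb E\|Y_1-Y_0\|^2\le4$ and $\operatorname{Var}\|Y_0\|\le4$. If $\mathbb E\|Y_0\|^2\ge\gamma^2$ with $\gamma\ge8$, then $\mathbb P(\|Y_0\|\le\gamma/2)\le64/\gamma^2$.*

*Proof.* Exchanging $Z$ and $Z'$ gives symmetry. The pair $(Z,Z')$ is an $a$-chain, so the Markov property gives the bound on maximal correlation. The increment bound follows from the triangle inequality. Next,
$$
2(1-a)\operatorname{Var}\|Y_0\|\le\mathbb E(\|Y_1\|-\|Y_0\|)^2\le4 .
$$
Finally, $\mathbb E\|Y_0\|\ge\sqrt{\gamma^2-4}\ge3\gamma/4$, and Chebyshev's inequality applies. ∎

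## S.2 Proof of Theorem 2.3

Let $\mu,\nu$ be the laws of $U,U'$, with supports $\Omega,\Omega'$, and let $\pi$ be the joint law. In this section, $\|\cdot\|$ denotes $L_2(\mu)$, $L_2(\nu)$ and operator norms, and $|\cdot|$ denotes Euclidean norms. Operators on $L_2(\mu)$ are identified with their kernels with respect to $\mu$. Set $\lambda:=8\sqrt a$.

**Step 1: A spectral bound outside a small set.** By (F1), there are probability measures $p,p'$ with
$$
|\operatorname{Cov}(f(U),g(U'))|\le8a\|f\|_{L_2(p)}\|g\|_{L_2(p')} .
$$
Let $\Omega_0:=\{x:p(x)\le\mu(x)/\sqrt a\}$, and define $\Omega_0'$ in the same way from $p'$ and $\nu$. Each complement has probability at most $\sqrt a$. Let $F,G$ be Euclidean-valued and vanish outside $\Omega_0,\Omega'_0$. Summing over coordinates gives
$$
\mathbb E\langle F(U),G(U')\rangle\le|\mathbb EF(U)|\,|\mathbb EG(U')|+\lambda\|F\|\|G\|. \tag{E.3}
$$

Define
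$$
\mathcal E:=\{(x,y)\in\Omega_0\times\Omega_0':\mathrm d(x,y)\le\varepsilon,\ x\text{ is light}\},\qquad\delta:=\pi(\mathcal E).
$$
The probability in the theorem is at most $\delta+2\sqrt a$. We may assume $\delta>0$.

Define $T:L_2(\nu)\to L_2(\mu)$ by
$$
Tg(x):=\mathbb E[\mathbf 1_{\mathcal E}(U,U')g(U')\mid U=x].
$$
Then $\delta\le\|T\|\le1$. For $A\subseteq\Omega$, applying (E.3) to $|f|\mathbf 1_{A\cap\Omega_0}$ and $|g|\mathbf 1_{\Omega'_0}$ gives
$$
\|\mathbf 1_AT\|\le\sqrt{\mu(A)}+\lambda. \tag{E.4}
$$
The operator $K:=TT^*$ is positive semidefinite. Its kernel is nonnegative, and it vanishes unless both arguments are light and within $2\varepsilon$ of each other.

**Step 2: Applying the Poincaré inequality.** Let $H$ be a symmetric kernel with $0\le H\le2K^k$ entrywise, for some $k\ge1$. Suppose its largest eigenvalue is $\omega>0$, and all its other eigenvalues have modulus at most $\varrho\omega$, where $0<\varrho<1$. We claim that
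$$
r\ge3k\,\Gamma_{\mathcal X}(\varrho)\,\varepsilon\quad\Longrightarrow\quad\omega\le26a^{1/4}. \tag{E.5}
$$

By the Perron–Frobenius theorem, $H\phi=\omega\phi$ for some $\phi\ge0$ with $\|\phi\|=1$. On $\{\phi>0\}$, consider the transition probabilities
$$
P(x,y):=\frac{H(x,y)\phi(y)\mu(y)}{\omega\,\phi(x)} .
$$
They define a reversible chain with stationary law $\phi^2\mu$. The isometry $g\mapsto\phi g$ maps mean-zero functions into $\phi^\perp$, and $\langle g,Pg'\rangle_{\phi^2\mu}=\langle\phi g,H(\phi g')\rangle_\mu/\omega$. Hence this is a $\varrho$-chain.

Its states are light, and its steps have length at most $2k\varepsilon$. By Definition 2.1, some state $x$ satisfies $\mathbb E\,\mathrm d(x,Z_0)^2\le(2r/3)^2$. The ball $A$ of radius $r$ about $x$ then has $\phi^2\mu$-mass at least $1/2$. Since $x$ is light, (E.4) yields
$$
\frac{\omega}{\sqrt2}\le\|\mathbf 1_AH\phi\|\le2\|\mathbf 1_AK^k\phi\|\le2\|\mathbf 1_AT\|\le2(a^{1/4}+\lambda)\le18a^{1/4}.
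$$
This proves (E.5).

**Step 3: Proof of (a).** We use the standard device of passing to a nodal domain. For $S\subseteq\Omega$, let $K_S:=\mathbf 1_SK\mathbf 1_S$ and $\omega(S):=\|K_S\|$. By (E.4), $\omega(S)\le2\mu(S)+2\lambda^2$. Also $\omega(\Omega)\ge\delta^2$.

Suppose the second eigenvalue $\omega_2$ of $K_S$ exceeds $\frac34\omega(S)$. Let $\psi$ be a corresponding eigenfunction, orthogonal to a nonnegative top eigenfunction $\phi$. Since the kernel is nonnegative,
$$
\langle\psi_\pm,K_S\psi_\pm\rangle\ge\omega_2\|\psi_\pm\|^2 .
$$
If $\psi$ changes sign, take the supports of $\psi_+$ and $\psi_-$. Otherwise take the supports of $\psi$ and $\phi$, which are disjoint by orthogonality. In either case one of the two sets, say $S'$, satisfies
$$
\mu(S')\le\mu(S)/2\qquad\text{and}\qquad\omega(S')\ge\tfrac34\omega(S).
$$
Start from $S=\Omega$, and repeat this replacement while $\omega_2>\frac34\omega(S)$.

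Assume $\delta>4a^{1/16}$. Let $i$ be the least integer with $(3/2)^i\ge4/\delta^2$. Then $(3/4)^i\ge(2/3)^i\ge\delta^2/6$. If $i$ replacements were made, we would have
$$
(3/4)^i\delta^2\le2^{1-i}+2\lambda^2\le\tfrac12(3/4)^i\delta^2+128a,
$$
and so $\delta^4\le1536a$. This is incompatible with $1\ge\delta^4>256a^{1/4}$.

The process therefore stops earlier, at a set $S$ with $\omega(S)\ge\delta^4/6>26a^{1/4}$. By (1), $\Gamma_{\mathcal X}(3/4)\le3\Gamma_{\mathcal X}(1/2)$. Hence $H=K_S$, $k=1$ and $\varrho=3/4$ contradict (E.5). We conclude that $\delta\le4a^{1/16}$, which proves (a).

**Step 4: Decay of singular values.** Let $s_1\ge s_2\ge\cdots$ be the nonzero singular values of $T$. Choose orthonormal systems with $Tv_i=s_iu_i$ and $T^*u_i=s_iv_i$. The $u_i$ vanish outside $\Omega_0$, and the $v_i$ vanish outside $\Omega'_0$. We claim that
$$
s_i^2\le1/i+\lambda. \tag{E.6}
$$

Put $u:=(u_1,\dots,u_i)$ and $v:=(v_1,\dots,v_i)$. Let $F:=uu^\top/|u|$ and $G:=vv^\top/|v|$, with $0/0=0$. Give matrices the Frobenius norm. Then $\|F\|^2=\|G\|^2=i$. For any matrix $A$, orthonormality gives
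$$
\langle A,\mathbb EF(U)\rangle\le\mathbb E|Au(U)|\le|A| .
$$
Thus $|\mathbb EF(U)|\le1$, and likewise $|\mathbb EG(U')|\le1$. Evaluate $u,F$ at $U$ and $v,G$ at $U'$. By Cauchy–Schwarz and (E.3),
$$
(is_i)^2\le\big(\mathbb E[\mathbf 1_{\mathcal E}\langle u,v\rangle]\big)^2\le\mathbb E[|u||v|]\;\mathbb E\frac{\langle u,v\rangle^2}{|u||v|}\le i\,\mathbb E\langle F,G\rangle\le i(1+\lambda i).
$$
This proves (E.6).

**Step 5: Proof of (b).** By enlarging $C$, we may assume that $a$ is below any given absolute constant. In particular, $\lambda\le1$. Set $\Psi(x):=(s_i^3u_i(x))_{i\le1/\lambda}$. By (E.6),
$$
K^3(x,y)=\langle\Psi(x),\Psi(y)\rangle+N(x,y),\qquad\|N\|\le(2\lambda)^3 .
$$
Also $\|\Psi\|^2\ge s_1^6\ge\delta^6$.

We first find a set on which the direction $e:=\Psi/|\Psi|$ is nearly constant. Let $t:=\lceil57/\delta^3\rceil$, and let $\Psi''$ consist of the coordinates of $\Psi$ with index greater than $t$. By (E.6),
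$$
\|\Psi''\|^2\le\sum_{i>t}8/i^3\le4/t^2 .
$$
Under the probability measure $\mu':=|\Psi|^2\mu/\|\Psi\|^2$, the event $|\Psi''|>|\Psi|/20$ has probability at most $1600/(t^2\delta^6)<1/2$.

The unit ball of $\mathbb R^t$ can be covered by $41^t$ balls of radius $1/20$. Hence there is a set $S\subseteq\{\Psi\ne0\}$ with $\mu'(S)\ge41^{-t}/2$ such that $e(S)$ has diameter at most $1/5$. For $\psi:=|\Psi|\mathbf 1_S$ we obtain
$$
\eta:=\|\psi\|^2\ge\tfrac12\delta^6\,41^{-t}\ge\exp(-C/\delta^3). \tag{E.7}
$$

On $S$, write $e(x)=e_0+g(x)$ with $|e_0|=1$ and $|g(x)|\le1/5$. For $x,y\in S$, put
$$
Q(x,y):=1-\langle e(x),e(y)\rangle=-\langle g(x),e_0\rangle-\langle e_0,g(y)\rangle-\langle g(x),g(y)\rangle .
$$
Multiplying a kernel entrywise by $\langle g_1(x),g_2(y)\rangle$ multiplies its operator norm by at most $\sup|g_1|\sup|g_2|$. To see this, expand the inner product in coordinates and use Cauchy–Schwarz. It follows that entrywise multiplication by $Q$ has norm at most $1/2$, and also $0\le Q\le1/2$. Summing a geometric series, entrywise multiplication by $1/(1-Q)$ has norm at most 2.

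Now reweight the edges. On $S\times S$ set
$$
H(x,y):=\frac{K^3(x,y)}{\langle e(x),e(y)\rangle}=\psi(x)\psi(y)+\frac{N(x,y)}{1-Q(x,y)},
$$
and set $H=0$ elsewhere. Then $0\le H\le2K^3$. Moreover, $H$ differs from the rank-one operator $\psi\otimes\psi$ by at most $16\lambda^3=8192a^{3/2}$ in norm. By Weyl's inequality, its top eigenvalue satisfies $\omega\ge\eta-16\lambda^3$, and its other eigenvalues have modulus at most $16\lambda^3$.

Suppose $\eta\ge a^{1/8}$. Since $a$ is small, we get $\omega>26a^{1/4}$ and $16\lambda^3\le a\omega$. This contradicts (E.5) with $k=3$ and $\varrho=a$. Hence $\eta<a^{1/8}$, and (E.7) gives $\delta\le C(\log(1/a))^{-1/3}$. ∎

## S.3 Proof of Theorem 2.2

Call $j\ge1$ *bad* if $\kappa\|W_0-W_j\|<\|W_0\|$. The ball misses $\theta$ exactly when more than $c^*$ indices are bad. Put $\overline W_j:=W_j/\|W_j\|$, with $\overline W_j=0$ if $W_j=0$. If $j$ is bad, then $W_0$ and $W_j$ are nonzero, and $\|\overline W_0-\overline W_j\|\le2/\kappa$.

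**Parts (a) and (b).** Fix $\zeta>0$. By separability, there are finitely valued unit vectors $U_j$, each a Borel function of $W_j$, with the following property. On an event $\mathcal G$ of probability at least $1-\zeta$, we have $\|U_j-\overline W_j\|\le1/(2\kappa)$ for all $j$ with $W_j\ne0$.

Take $\varepsilon:=3/\kappa$ and $r:=0.27$. Define lightness using the law of $U_0$. The assumption on $\kappa$ makes the corresponding part of Theorem 2.3 applicable to each pair $(U_0,U_j)$. Write $\chi$ for the bound it provides. On $\mathcal G$, a bad index has $\|U_0-U_j\|\le\varepsilon$. Hence
$$
\mathbb P(\mathcal G,\ U_0\text{ is light, some }j\text{ is bad})\le B\chi .
$$

Among the values of $U_0$ that are not light, choose a maximal family $z_1,\dots,z_N$ with mutual distances greater than $2r$. The balls of radius $r$ about these points are disjoint, so $N\le a^{-1/2}$. Choose $\ell_i\in\mathcal L$ with $\ell_i(z_i)\ge3/4$.

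If $U_0$ is not light, let $I$ be the first index with $\|U_0-z_I\|\le2r$. Otherwise set $I=0$. On $\mathcal G\cap\{I=i\}$ with $i\ge1$, each bad $j$ satisfies
$$
\ell_i(\overline W_j)\ge\frac34-2r-\frac1{2\kappa}-\frac2\kappa>0,
$$
because $\kappa\ge100$. Therefore
$$
\mathbb P\big(\theta\notin\widehat{\mathrm{CI}}(\kappa)\big)\le\zeta+B\chi+\sum_{i=1}^N\mathbb E\Big[\mathbf 1\{I=i\}\,\Phi\big((\mathbf 1\{\ell_i(W_j)>0\})_{j=1}^B\big)\Big].
$$

In each summand, replace the arguments of $\Phi$ by their expectations, in the order $j=B,\dots,1$. Step $j$ changes the summand by the covariance of $\mathbf 1\{\ell_i(W_j)>0\}$ with a $[0,1]$-valued function of $W_0,\dots,W_{j-1}$. By (M), this change is at most $a$.

By (E.2), the $i$th summand is thus at most $\mathbb P(I=i)\,\alpha e^{2B\Delta}+Ba$. Summing and letting $\zeta\to0$ bounds the miscoverage by $\alpha e^{2B\Delta}+B\chi+B\sqrt a$. This proves both parts.

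**Part (c).** We may assume $\gamma\ge8$, since otherwise the bound exceeds one. By Definition 2.1 and rescaling, Lemma S.1 applies with $\mathbb E\|Y_0\|^2\ge\gamma^2$. Take $W=Y$.

Coverage implies $\|Y_0\|\le\gamma/2$ or $\max_{j\le B}\|Y_j-Y_0\|>\gamma/(2\kappa)$. The maximum is at most the sum of the norms of $B$ increments, so its second moment is at most $4B^2$. The coverage is therefore at most $(64+16B^2\kappa^2)/\gamma^2$. ∎

## S.4 Proof of Theorem 2.4

We keep the notation of Section S.3. By separability, there is a countably valued Borel map $w\mapsto\ell_w\in\mathcal L$ with $\ell_w(w)\ge\frac12(1+1/\kappa)\|w\|$. If $j$ is bad, then
$$
\ell_{W_0}(W_j)\ge\tfrac12(1-1/\kappa)\|W_0\|\qquad\text{and}\qquad\|W_j\|\le(1+1/\kappa)\|W_0\| .
$$
Hence $\ell_{W_0}(\overline W_j)\ge\tau$.

Let $m:=\lfloor\log(1/a)/(2\log(1+L))\rfloor$. If $m=0$, the claimed bound exceeds one. Otherwise, define a polynomial on $[-1,1]$ by
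$$
p(x)=\sum_{i=0}^mp_ix^i:=\mathbb P\Big(\mathrm{Binom}\big(m,\tfrac{1+x}2\big)>m\big(\tfrac12+\tfrac\tau4\big)\Big).
$$
Put $\zeta:=e^{-m\tau^2/8}$. Hoeffding's inequality gives $p\le\zeta$ on $[-1,0]$ and $p\ge1-\zeta$ on $[\tau,1]$. Expanding the binomial probabilities gives $\sum_i|p_i|L^i\le(1+L)^m$. The miscoverage is at most
$$
\mathbb E\,\Phi\big((p(\ell_{W_0}(\overline W_j)))_{j=1}^B\big)+B\zeta .
$$

Let $g_j(w):=\mathbb E\,p(\ell_w(\overline W_j))$. Replace the $j$th argument of $\Phi$ by $g_j(W_0)$, in the order $j=B,\dots,1$. Step $j$ changes the expectation by
$$
\mathbb E\big[\xi\,\{p(\ell_{W_0}(\overline W_j))-g_j(W_0)\}\big],
$$
where $\xi\in[0,1]$ is a function of $W_0,\dots,W_{j-1}$.

In the Hilbert completion of $V$, write $\ell_w=\langle h_w,\cdot\rangle$. Then $|h_w|\le1$ and $|\overline W_j|\le L$. For each $i$, apply (E.1) to $\xi h_{W_0}^{\otimes i}$ and $\overline W_j^{\otimes i}$. The change at step $j$ is at most $8a(1+L)^m\le8\sqrt a$.

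Finally, $g_j(w)\le\mathbb P(\ell_w(W_j)>0)+\zeta$. By (E.2), the miscoverage is at most $\alpha e^{2B\Delta}+2B\zeta+8B\sqrt a$. Let $E$ denote the exponential in the remainder of the theorem. Since $\tau\le1/2$, we have $\zeta\le e^{1/32}E$ and $\sqrt a\le E$. The result follows. ∎

## S.5 Proof of Proposition 4.1

In (i)–(iii), normalize so that $\mathbb E\|f(Z_0)-f(Z_1)\|^2=1$.

**(i)** In a Hilbert space, expansion in eigenfunctions gives $\Gamma^2\le1/(1-a)\le2$. The $L_1$ distance is the square of a Hilbert distance. In $L_1$ we therefore get $\mathbb E\|Y_0\|\le2$, with $Y$ as in Lemma S.1. That lemma then gives $\mathbb E\|Y_0\|^2\le8$. For $1<q\le2$, the space $L_q$ embeds isometrically in an $L_1$ space.

**(ii) and (iii)** Let $P$ be the transition operator. Suppose $P^k-\mathbb E$ has norm at most $1/2$ on $L_2(V)$. For centered $f$,
$$
\|f\|_{L_2(V)}\le2\|f-P^kf\|_{L_2(V)}\le2k\|f-Pf\|_{L_2(V)}\le2k .
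$$
If one value of $k$ works for all $a$-chains, then $\Gamma_V(a)\le4k$.

In dimension $d$, John's theorem bounds the norm of $P^k-\mathbb E$ by $\sqrt d\,a^k$. For $L_q$ and $S_q$, that norm is at most $a^k$ when $q=2$ and at most 2 when $q=\infty$. Complex interpolation (Bergh and Löfström, 1976, Chapters 4–5), used as in Pisier (2010), gives the bound $2a^{2k/q}$. The stated ceilings make these bounds at most $1/2$.

**(iv)** Let $p:=\min\{q,\log d\}$. Since $\Gamma_V\ge1$, we may assume that $p$ is large. Set $J:=\lfloor e^{p/4}\rfloor^2$. Then $J^2\le e^p\le d$, and on $J^2$ coordinates we have $\|\cdot\|_\infty\le\|\cdot\|_q\le e\|\cdot\|_\infty$.

The Margulis graph on $J$ vertices is 8-regular, and its simple random walk is a $0.9$-chain (Hoory, Linial and Wigderson, 2006, Section 8). Taking $t:=\lceil10\log(1/a)\rceil$ steps at a time gives an $a$-chain $Z$.

Define $f(v):=(\operatorname{dist}(v,u)/t)_u\in\ell_\infty^J$, so that $\|f(v)-f(v')\|_\infty=\operatorname{dist}(v,v')/t$. A ball of radius $s$ in the graph has at most $9^s$ vertices. Hence
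$$
\|f(Z_0)-f(Z_1)\|_\infty\le1,\qquad\big(\mathbb E\|f(Z_0)-f(Z'_0)\|_\infty^2\big)^{1/2}\ge\frac{cp}{\log(1/a)}. \tag{E.8}
$$
This proves (iv). ∎

## S.6 Proof of Theorem 3.1

**Part (a).** Use Algorithm 1 at level $\alpha/2$, with $c^*=B-1$ and $\kappa=100\,\Gamma_V(a)$. Symmetry gives $\Delta=0$. For small $a$, Theorem 2.2(b) bounds the miscoverage by $\alpha$. The diameter is $2\kappa R_{(B)}$, and $\mathbb ER_{(B)}^2\le4B\,\mathbb E\|W_0\|^2$. Markov's inequality completes the proof.

**A common construction for (b) and (c).** Let $\gamma\ge64$. Suppose $Y^{(1)},\dots,Y^{(J)}$ are finitely valued, stationary, symmetric processes in $V$. Suppose each has past–future maximal correlation at most $a$ and satisfies $\mathbb P(\|Y^{(j)}_0\|\le\gamma/2)\le1/64$. Let $Y$ be one of them, chosen uniformly at random.

Set $m:=2^h$ and $\epsilon:=a^2/4$. Let $\Lambda$ be the law of the path $S:=(Y_t-Y_0)_{0\le t<m}$.

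A *label* is a triple $b=(I,s,u)$. Here $I$ is a dyadic subinterval of $\{0,\dots,m-1\}$, $s$ is in the support of $\Lambda$, and $u\in\mathbb Z$. Its trajectory and weight are
$$
b_t:=s_{t-u}\mathbf 1\{t-u\in I\},\qquad w_b:=64\,\epsilon^{-i}\Lambda(s)\quad\text{when }|I|=m2^{-i}.
$$
Let $N_b$ be independent Poisson$(w_b)$ variables, independent of $Y$. Define
$$
D_t:=\sum_bN_b\,b_t,\qquad\sigma^2:=\mathbb E\|D_0\|^2 .
$$
The process $D$ is stationary and symmetric. The variable $D_0$ is a sum of a Poisson$(M)$ number of independent copies of $S_t$, with $t$ uniform on $\{0,\dots,m-1\}$, where
$$
M=64m\sum_{i=0}^h\epsilon^{-i}\le128m\,\epsilon^{-h}. \tag{E.9}
$$

*The process $D$ is strongly mixing.* Let $b^-$ and $b^+$ be the restrictions of the trajectory to $t\le0$ and $t\ge1$. Let $\mathcal H^\pm\subseteq\ell_2(w)$ consist of the functions of $b^\pm$ that vanish where $b^\pm=0$. Take $f\in\mathcal H^-$ and $g\in\mathcal H^+$.

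Only labels for which $u+I$ contains both 0 and 1 contribute to $\langle f,g\rangle$. For such a label $b$, let $b'$ and $b''$ be obtained by replacing $I$ by its left and right halves. Either $b^-=(b')^-$ or $b^+=(b'')^+$.

The maps $b\mapsto b'$ and $b\mapsto b''$ are injective, and $w_b=\epsilon w_{b'}=\epsilon w_{b''}$. Over labels of the first kind, $\sum w_bf(b)^2\le\epsilon\|f\|^2$. Over labels of the second kind, $\sum w_bg(b)^2\le\epsilon\|g\|^2$. By Cauchy–Schwarz,
$$
|\langle f,g\rangle|\le2\sqrt\epsilon\,\|f\|\|g\|=a\|f\|\|g\| .
$$
Taking tensor powers of the orthogonal projections gives the same bound, with $a^k$ in place of $a$, between $(\mathcal H^-)^{\otimes k}$ and $(\mathcal H^+)^{\otimes k}$.

If $F$ is a function of $(D_t)_{t\le0}$, its $k$th coefficient in (F3) lies in $(\mathcal H^-)^{\otimes k}$. The corresponding statement holds for functions $G$ of $(D_t)_{t\ge1}$. Thus (F3) gives
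$$
|\operatorname{Cov}(F,G)|\le a\sqrt{\operatorname{Var}F\,\operatorname{Var}G}.
$$
By (F2), the errors $D$ and $Y^{(j)}+D$ all define members of $\mathcal M(a)$.

*The two models are nearly indistinguishable.* Draw $\theta$ independently from a Gaussian law on the span of the values of $Y_0$. Take its variance so large that a shift by any such value changes its law by at most $1/64$ in total variation. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting models, with errors $D$ and $Y+D$ respectively.

Under $\mathbb P_1$ the observations are $(\theta+Y_0)+S_t+D_t$ for $0\le t\le B$. The labels with $|I|=m$ and $u=0$ contribute to $D$ a Poisson$(64)$ number $N$ of independent paths with law $\Lambda$. Adding $S$ replaces $N$ by $N+1$. The total variation distance between these two counts is
$$
\tfrac12\mathbb E|N/64-1|\le1/16 .
$$
The two laws of the observations are therefore within $5/64$ in total variation.

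*Consequence for confidence sets.* Suppose $\widehat C$ satisfies (2) and $(R+8)\sigma\le\gamma/2$. Let $A$ be the event that $\widehat C$ lies in the ball of radius $(R+4)\sigma$ about $\widehat\theta_0$. Since $\mathbb P(\|D_0\|>4\sigma)\le1/16$,
$$
\mathbb P_0(A)\ge\frac34-\frac14-\frac1{16}=\frac{28}{64}.
$$
Under $\mathbb P_1$, the events $A$, $\{\theta\in\widehat C\}$ and $\{\|D_0\|\le4\sigma\}$ together imply $\|Y_0\|\le\gamma/2$. Hence
$$
\mathbb P_1(A)\le\frac14+\frac1{16}+\frac1{64}=\frac{21}{64}.
$$
These probabilities differ by more than $5/64$, which is a contradiction. We conclude that
$$
\mathsf R_V(B,a)\ge\frac{\gamma}{2\sigma}-8. \tag{E.10}
$$

**Part (b).** If $\Gamma_V(a)\le64$, the claim is trivial for $c_B\le1/8$. Otherwise take $64\le\gamma<\Gamma_V(a)$, $J=1$, and $Y$ from Lemma S.1. Then $\mathbb E\|S_t\|^2\le4m^2$, so $\sigma^2\le4m^2(M^2+M)$. Combine (E.9) and (E.10), and let $\gamma\uparrow\Gamma_V(a)$.

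**Part (c).** Let $p:=\min\{q,\log d\}$. If $p/\log(1/a)$ is below a constant depending only on $B$, the claim is trivial for small $c_B$. We may therefore take $J$ and $f$ from (E.8) and assume that $\gamma:=cp/\log(1/a)\ge64$ and $J\ge M^2$.

Divide $J^2$ coordinates of $\ell_q^d$ into $J$ blocks of size $J$. Let $Y^{(j)}$ be the process of Lemma S.1, built from $f$ in $\ell_\infty^J$ and placed in block $j$. Since $\|\cdot\|_q\ge\|\cdot\|_\infty$, the common construction applies.

Each summand of $D_0$ lies in a uniformly random block and has supremum norm at most $2m$. The block counts $n_1,\dots,n_J$ are Poisson$(M/J)$, so
$$
\mathbb E\max_jn_j^2\le1+2\sum_j\mathbb E[n_j(n_j-1)]=1+2M^2/J\le3 .
$$
Thus $\sigma\le2\sqrt3\,e\,m\le10m$, and (E.10) proves the claim. ∎
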